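# Learning Cross-Centre Dependence from Unlinked Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-centre procedures usually treat the centres as independent, because records describing the same individual cannot be matched. We ask when unmatched records can reveal that this assumption fails. In our model, $n$ rows are drawn independently from a fixed law on a product of $K$ standard Borel spaces, with $K$ fixed, and each centre holds one column in an unknown order. We prove that the law of these data is either contiguous to its law under independence or asymptotically singular to it along a subsequence. Contiguity holds if and only if three conditions are met: the centres satisfy no additive relation; the row law has a density with respect to the product of its marginals, with square-integrable pair marginals; and the density of every $s\ge3$ centres lies in weak $L^{s/(s-1)}$. This extends the two-sample criterion of Bai and Hsing and of Jiao, Wu and Xu. With three or more centres, infinite $\chi^2$-information no longer implies detectability. Under the little-$o$ form of the tail condition, fixed histograms are asymptotically sufficient up to any prescribed error, and we identify the limit of the likelihood ratio. It depends only on the pairwise laws and on the order of a finite Abelian group. Under the three conditions, no estimator of a nonzero cross-centre covariance is consistent under both the given law and independence, even if it uses every record.

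## 1 Introduction

Hospital networks and regional registries often analyse their data jointly without moving them. Confidentiality rules keep records where they were collected and prevent identifiers from being compared. The coordinating centre therefore does not know which records at different sites describe the same patient or event. The usual response is to assume that the sites are independent.

Debaly, Ethier, Neumann and Camirand Lemyre (2025) use this assumption to build Cochran-type homogeneity tests and to learn which centres share a parameter. Their test would remain valid under dependence if the cross-centre covariance blocks were known. They state that summaries do not allow these blocks to be estimated, model dependence through an unobserved matching of records, and leave dependent centres as an open problem. Behind it lies a question that does not involve any choice of summaries: if the centres disclosed every record, but not the matching, could their dependence be seen?

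For two centres this is the broken sample problem, which goes back to DeGroot, Feder and Goel (1971). Bai and Hsing (2005) showed that a fixed dependence cannot be detected consistently when the $\chi^2$-information is finite and the maximal correlation is below one. They conjectured the converse, and Jiao, Wu and Xu (2025) proved it. The Gaussian limit of the two-sample likelihood ratio is studied in that paper and by Harchaoui, Liu and Pal (2024). Other work on two databases treats high-dimensional records (Paslev and Huleihel, 2023) and unknown linear dependence (Gong, Wu and Xu, 2026).

To our knowledge, no criterion was available for three or more centres on general spaces. For a fixed law on finite alphabets, the question reduces to the classical local limit theorem. On general spaces, one can apply the two-sample result to one centre and the linked tuple of the others. This gives the observer part of the matching, and the resulting conditions are not necessary. The second-moment method also fails: the likelihood ratio can have infinite variance for three Gaussian centres whose dependence cannot be consistently detected.

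Our proof works in total variation instead. It combines the Mecke formula for Poisson processes with a convolution expansion of the type introduced by Bergström (1951). The group that appears in the limit is an instance of the Abelian embeddings of Bhangale, Khot and Minzer (2022). A factor of the same kind occurs in the count of complete mappings by Eberhard, Manners and Mrazović (2022).

**Overview of contributions.** For a fixed number of centres and a fixed row law, we (i) characterise when the unlinked data are contiguous to independent data; (ii) show, under a slightly stronger tail condition, that histograms retain almost all the information about dependence, and compute the limiting likelihood ratio; and (iii) deduce that, in the contiguous case, no communication protocol can consistently supply the missing covariance blocks.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\Rightarrow$ for convergence in distribution. For a finite signed measure $M$, $\|M\|$ is the mass of $|M|$, $M_+$ is its positive part and $M|_E$ is its restriction to $E$. We set $\mathrm{TV}(M,M')=\|M-M'\|/2$. For bounded families of nonnegative measures, contiguity $M_t\triangleleft M'_t$ means that $M'_t(E_t)\to0$ implies $M_t(E_t)\to0$ as $t\to\infty$. Constants $C$ may change from line to line, but never depend on $n$ or $t$.

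### 1.1 Problem Setup

Fix $K\ge2$ and a law $P$ on a product $\mathcal X_1\times\dots\times\mathcal X_K$ of standard Borel spaces. Let $P_k$ be its marginals and let $Q=P_1\otimes\dots\otimes P_K$. For $S\subseteq[K]$, let $P_S$ and $Q_S$ be the marginals on the coordinates in $S$. When $P\ll Q$, put $\ell_S=dP_S/dQ_S$ and $\ell=\ell_{[K]}$.

The rows $(X_{i,1},\dots,X_{i,K})$, $i\le n$, are i.i.d. Centre $k$ holds the $k$th column, and the columns are shuffled independently. Equivalently, we observe the multiset of all $nK$ records in the disjoint union $\mathcal X$ of the $\mathcal X_k$. Its law is $\mathbb P_n$ when the rows follow $P$, and $\mathbb Q_n$ when they follow $Q$. If $P\ll Q$, the likelihood ratio is
$$
L_n=\frac1{(n!)^{K-1}}\sum_{\sigma_2,\dots,\sigma_K}\ \prod_{i=1}^n\ell\big(X_{i,1},X_{\sigma_2(i),2},\dots,X_{\sigma_K(i),K}\big),
$$
where the $\sigma_k$ range over permutations. This is the unobserved-matching model of Debaly et al., with independent matched blocks of one record. Partial overlap is covered by adding a blank symbol to each space.

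We consider the following conditions.

- **(A1)** If $f_1,\dots,f_K$ are measurable real functions with $\sum_kf_k(X_k)=0$ $P$-almost surely, then each $f_k$ is $P_k$-almost surely constant.
- **(A2)** $P\ll Q$, and $\ell_S\in L^2(Q_S)$ whenever $|S|=2$.
- **(A3)** For every $S$ with $s=|S|\ge3$, $\;P(\ell_S>u)=O(u^{-1/(s-1)})$ as $u\to\infty$.

We write **(A3′)** for (A3) with $o$ in place of $O$.

**On assumptions (A1)–(A3).** Condition (A1) holds whenever $\ell>0$ $Q$-almost everywhere. For $K=2$ and under (A2), it says that the maximal correlation is below one. Condition (A3) is equivalent to $Q(\ell_S>u)=O(u^{-s/(s-1)})$, which defines weak $L^{s/(s-1)}$. Membership in $L^{s/(s-1)}(Q_S)$ implies (A3′).

**Paper structure.** Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in the supplementary material, Section 5.

## 2 On the Dependence Across Data Centres

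### 2.1 A Criterion for Detectability

**Theorem 1.** *For fixed $K$ and $P$, the following are equivalent:*

1. *$\mathbb P_n\triangleleft\mathbb Q_n$;*
2. *$\limsup_n\mathrm{TV}(\mathbb P_n,\mathbb Q_n)<1$;*
3. *(A1), (A2) and (A3) hold.*

*Moreover, $\mathrm{TV}(\mathbb P_n,\mathbb Q_n)\to1$ along the whole sequence if (A1) or (A2) fails, or if $u^{1/(s-1)}P(\ell_S>u)\to\infty$ for some $S$ of size $s\ge3$.*

**Comment on Theorem 1.** A set of $s$ centres offers $n^s$ candidate tuples, of which $n$ are true rows. A true row stands out if it falls in a set of $P$-probability about $1/n$ and $Q$-probability below $n^{-s}$. This explains the exponent in (A3). The substance of the theorem is that nothing else can be exploited. Additive relations, pairwise dependence and exceptional single tuples are the only sources of separation, although $L_n$ involves all matchings at once.

### 2.2 What Centre-Level Summaries Retain

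Let $\mathcal H$ be the direct sum of the spaces of centred functions in $L^2(P_k)$, and define
$$
(Rf)_k(x)=\sum_{l\ne k}E_P[f_l(X_l)\mid X_k=x].
$$
Then $\mathrm{Var}_P\sum_kf_k(X_k)=\langle f,(I+R)f\rangle$. Under (A1) and (A2), $R$ is self-adjoint and Hilbert–Schmidt, and its eigenvalues satisfy $r_j>-1$.

Say that $P$ *carries* a finite Abelian group if there are measurable maps $\psi_k$ from $\mathcal X_k$ into the group with two properties. First, $\sum_k\psi_k(X_k)$ is $P$-almost surely constant. Second, the group is generated by differences between values that a single $\psi_k$ takes with positive probability. Let $g$ be the supremum of the orders of the groups carried by $P$. If $\ell>0$ almost everywhere, then $g=1$.

A *partition* $\pi$ divides each $\mathcal X_k$ into finitely many measurable cells, null cells being ignored. The *histogram* is the vector of cell counts, and $L_n^\pi$ denotes its likelihood ratio.

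**Theorem 2.** *Fix $K$ and $P$, and assume (A1), (A2) and (A3′). Then $g<\infty$ and the following hold.*

1. *For every $\varepsilon>0$, there is a partition $\pi$, not depending on $n$, such that $\limsup_nE_{\mathbb Q_n}|L_n-L_n^\pi|\le\varepsilon$.*
2. *Under $\mathbb Q_n$,*
$$
L_n\Rightarrow g\,\zeta\,L_\infty,\qquad L_\infty=\prod_j(1+r_j)^{-1/2}\exp\Big\{\frac{r_j\xi_j^2}{2(1+r_j)}\Big\},
$$
*where $\zeta\sim\mathrm{Bernoulli}(1/g)$ and the $\xi_j\sim\mathcal N(0,1)$ are all independent. In particular, $\mathrm{TV}(\mathbb P_n,\mathbb Q_n)\to1-E\min(1/g,L_\infty)$.*
3. *If $P'$ satisfies the same assumptions, has the same pair marginals as $P$, and $g=1$ for both laws, then $\mathrm{TV}(\mathbb P_n,\mathbb P'_n)\to0$.*

**Comment on Theorem 2.** For testing $P$ against $Q$, one round of communication with a fixed number of counts comes arbitrarily close to full disclosure. Dependence among three or more centres that is not visible in pairs survives only as a congruence between these counts.

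### 2.3 Consequences for Homogeneity Tests

Let $u_k$ be the square-integrable score of centre $k$. The blocks needed to calibrate a Cochran-type test under dependence are $\Sigma_{kl}=\mathrm{Cov}_P(u_k(X_k),u_l(X_l))$, $k\ne l$. Contiguity immediately gives the following.

**Corollary 1.** *Assume (A1)–(A3), and consider possibly randomised procedures based on all the unlinked records.*

1. *If $\Sigma_{kl}\ne0$, no estimator of this block is consistent under both $P$ and $Q$.*
2. *Two tests, or two partition estimators, that agree with probability tending to one under $Q$ also do so under $P$.*

Thus a corrected homogeneity test that asymptotically coincides with the uncorrected test under independence inherits its limiting rejection probability under $P$. Richer summaries, bootstrap replicates and further communication rounds cannot change this.

## 3 Examples of Models

**Gaussian records.** Let $P$ be Gaussian with nonsingular covariance, as in a linear Gaussian factor model with nondegenerate noise. Standardise each centre. For $q>1$, we have $\ell_S\in L^q$ exactly when the largest eigenvalue of the covariance of $X_S$ is below $q/(q-1)$. By Cauchy–Schwarz and nonsingularity, this eigenvalue is below $s$. Hence $\ell_S\in L^{s/(s-1)}$, and Theorem 2 applies with $g=1$. For three scalar centres with common correlation in $[1/2,1)$, the $\chi^2$-information is nevertheless infinite.

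**A transition that depends on $K$.** Let $K\ge3$. On the circle, take $\ell(x)\propto|x_1+\dots+x_K|^{-\gamma}$, where $0<\gamma<1$ and $|\cdot|$ is the distance to zero. Any $K-1$ centres are independent, and $P(\ell>u)\asymp u^{-(1-\gamma)/\gamma}$. The total variation distance therefore

- tends to $0$ if $\gamma<1-1/K$;
- has upper limit below $1$ if $\gamma=1-1/K$;
- tends to $1$ if $\gamma>1-1/K$.

The $\chi^2$-information is infinite as soon as $\gamma\ge1/2$. In the last regime, every fixed histogram is asymptotically uninformative, while the records detect the dependence.

**Deterministic dependence.** Let $X_1,X_2$ be independent and uniform on a finite group, and let $X_3=X_1X_2$. Then $R=0$, $g$ is the order of the abelianisation, and the distance tends to $1-1/g$. For a perfect group it tends to zero, although any two linked records determine the third.

## 4 Concluding Remarks

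We have characterised the fixed row laws whose unlinked samples are contiguous to independent samples. For these laws, dependence cannot be handled by consistently estimating the missing covariance. Alternatives include record linkage, external knowledge, and worst-case calibration such as that of Cocci and Plagborg-Møller (2021).

Several questions are left open. When (A1) and (A2) hold and (A3) fails only through an oscillating tail, we prove separation along a subsequence and do not decide whether it holds along the whole sequence. When (A3) holds but (A3′) fails, we do not identify the limits of $L_n$. Finally, our results do not cover a row law or a number of centres that changes with $n$.

## 5 Supplementary Material: Proofs of the Main Results

Section 5.1 proves necessity. From Section 5.2 on, we assume (A1)–(A3). We first show that a background of independent records hides the dependence (Lemma 2). The model has no such background, so it must be constructed. We show that a background on a large fixed set spreads to almost the whole space (Proposition 1), and then create one on that set (Proposition 2).

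### 5.1 Necessity in Theorem 1

Suppose (A1) fails. Then $\sum_{i,k}f_k(X_{i,k})=0$ under $\mathbb P_n$. Under $\mathbb Q_n$, this is a sum of $n$ nondegenerate i.i.d. variables, whose largest atom tends to zero by the Kolmogorov–Rogozin inequality.

If $P\not\ll Q$, take a set $N$ with $Q(N)=0<P(N)$, and reject independence when some tuple of records lies in $N$. If some pair has infinite $\chi^2$-information, those two centres alone give $\mathrm{TV}\to1$, by Theorem 2 of Jiao, Wu and Xu (2025).

Now fix $S$ with $s\ge3$, and put $p_n=P(\ell_S>Tn^{s-1})$. Consider a sequence of $n$ along which $np_n\to\infty$ for every fixed $T$. Mark the records of one centre in $S$ independently with probability $\sqrt T/(np_n)$. Reject if some $S$-tuple containing a marked record has $\ell_S>Tn^{s-1}$. The true rows give power at least $1-e^{-\sqrt T}$. The level is at most
$$
n^s\cdot\frac{\sqrt T}{np_n}\cdot\frac{p_n}{Tn^{s-1}}=T^{-1/2}.
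$$
Hence $\mathrm{TV}\to1$ along this sequence.

If $u^{1/(s-1)}P(\ell_S>u)\to\infty$, the whole sequence qualifies. If $a_j=u_j^{1/(s-1)}P(\ell_S>u_j)\to\infty$ for some $u_j$, then $n_j=\lfloor u_j^{1/(s-1)}/\sqrt{a_j}\rfloor$ qualifies. This proves $2\Rightarrow3$ and the last assertion. The implication $1\Rightarrow2$ is immediate. ∎

### 5.2 Preliminaries

**Poisson sums.** Addition of finite multisets in $\mathcal X$ defines a commutative convolution, with $\|M*M'\|\le\|M\|\|M'\|$. Viewing a row as a multiset, we have $\mathbb P_n=P^{*n}$ and $\mathbb Q_n=Q^{*n}$.

An *intensity* $\nu$ is the sum of a finite measure on rows and a finite measure on single points. We call the latter its *free part*. Put
$$
\mathbb C(\nu)=e^{-\|\nu\|}\sum_{j\ge0}\nu^{*j}/j!.
$$
Then $\mathbb C(\nu+\nu')=\mathbb C(\nu)*\mathbb C(\nu')$, and
$$
\|\mathbb C(\nu)-\mathbb C(\nu')\|\le2\|\nu-\nu'\|,\qquad \mathbb C(\nu)\le e^{\|\nu'\|}\mathbb C(\nu+\nu').\tag{1}
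$$
The mean measure $\bar\nu$ on $\mathcal X$ is the free part plus the $K$ marginals of the row part. To *dissolve* a measure $\kappa$ on rows is to replace it by $\bar\kappa$.

For $|S|\ge2$, let $\nu_S$ be the $S$-marginal of the row part. Let $\nu_{\{k\}}=\bar\nu|_{\mathcal X_k}$. The *pair densities* of $\nu$ are the $d\nu_S/dQ_S$ with $|S|=2$. Finally, set $\mu=\sum_kP_k$ and $\omega=P+Q+\mu$.

Contiguity $M_t\triangleleft M_t'$ is equivalent to $\lim_{T\to\infty}\limsup_t\|(M_t-TM'_t)_+\|=0$. It is therefore preserved by convolution with a common bounded family. We shall also use the identity
$$
\mathbb A^{*r}=(\mathbb A-\mathbb B)^{*r}+\sum_{i=1}^r(-1)^{i+1}\binom ri\mathbb A^{*(r-i)}*\mathbb B^{*i}.\tag{2}
$$

**Resampling within cells.** Let $\mathsf R_\pi$ replace each point, independently, by a draw from $\mu$ conditioned on its cell. We have $\mathsf R_\pi(M*M')=\mathsf R_\pi M*\mathsf R_\pi M'$.

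Call $M$ *$\pi$-cellular* if $\mathsf R_\pi M=M$. Such a measure is determined by the masses it gives to histograms, and it remains cellular for every finer partition. The law $\mathbb Q_n$ is cellular for all $\pi$. A *step measure* is a measure on $\mathcal X$ that is cellular for some $\pi$.

A bounded family $(M_t)$ of signed measures is

- *tame* if, for every $\varepsilon>0$, there are a partition $\pi$ and a bounded family of nonnegative $\pi$-cellular measures $M'_t$ with $\limsup_t\|(|M_t|-M'_t)_+\|\le\varepsilon$;
- *flat* if, for every $\varepsilon>0$, there is a partition $\pi$ with $\limsup_t\|M_t-\mathsf R_\pi M_t\|\le\varepsilon$.

Refining $\pi$ at most doubles the last norm. Both properties pass to finite linear combinations, and to limits for the seminorm $\limsup_t\|\cdot\|$. A family contiguous to $\pi$-cellular probability measures is tame. Tameness will give Theorem 1, and flatness will give Theorem 2.

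**Light rows.** For $0<\eta\le1$, a row is *$(t,\eta)$-light* if $\ell_S\le\eta t^{s-1}$ for all $S$ with $s=|S|\ge3$. Otherwise it is *heavy*. Since $E_Q[\ell_S^2;\ell_S\le u]\le\int_0^uP(\ell_S>v)\,dv$, condition (A3) gives
$$
t^{2-s}E_Q\big[\ell_S^2;\ \ell_S\le\eta t^{s-1}\big]\le C\sqrt\eta\qquad(s\ge3,\ t>0),\tag{3}
$$
with $C$ independent of $\eta$. For fixed $\eta$, we also have
$$
t\,(P+Q)(\text{heavy rows})=O(1),\quad\text{and this is }o(1)\text{ under (A3′)}.\tag{4}
$$

### 5.3 The Effect of an Independent Background

Let $\lambda$ be a finite measure on $\mathcal X$, and put $\lambda^S=\bigotimes_{k\in S}\lambda|_{\mathcal X_k}$. Let $\delta$ be a difference of intensities whose row and free parts have densities with respect to $\lambda^{[K]}$ and $\lambda$. Define
$$
V_\lambda(\delta)=\sum_{S\ne\emptyset}\int\Big(\frac{d\delta_S}{d\lambda^S}\Big)^2d\lambda^S.
$$
For a weight function $w$ on $\mathcal X$,
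$$
V_{tw\mu}(t\delta)=\sum_{S\neq\emptyset}t^{2-|S|}\int\frac{(d\delta_S/dQ_S)^2}{\prod_{k\in S}w(x_k)}\,dQ_S.\tag{5}
$$

**Lemma 1.** *(i) If $V_\lambda(\delta)<\infty$, then $\mathbb C(\lambda)*\delta$ has a density with respect to $\mathbb C(\lambda)$. Its mean is the signed mass of $\delta$, and its variance is $V_\lambda(\delta)$.*

*(ii) Suppose $\nu$ and $\nu+\delta$ are intensities, and the free part of $\nu+u\delta$ dominates $\lambda_u$ for $0<u<1$. Then*
$$
\|\mathbb C(\nu+\delta)-\mathbb C(\nu)\|\le\int_0^1V_{\lambda_u}(\delta)^{1/2}\,du.
$$

*Proof.* Under $\mathbb C(\lambda)$, the centres hold independent Poisson processes $\Pi_k$. Let $h$ and $h_0$ be the densities of the row and free parts of $\delta$. By the Mecke formula (Last and Penrose, 2017, Chapter 4), the required density is
$$
W=\int h\,d(\Pi_1\otimes\dots\otimes\Pi_K)+\sum_k\int h_0\,d\Pi_k.
$$
Write each $\Pi_k$ as its mean plus a centred process $\tilde\Pi_k$, and expand:
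$$
W-EW=\sum_{S\ne\emptyset}\int\frac{d\delta_S}{d\lambda^S}\ d\bigotimes_{k\in S}\tilde\Pi_k.
$$
The terms are orthogonal. The Poisson isometry in each coordinate gives (i).

For (ii), differentiate the exponential series. With $W_u$ the density corresponding to $\lambda_u$,
$$
\frac d{du}\mathbb C(\nu+u\delta)=\mathbb C(\nu+u\delta-\lambda_u)*\big[(W_u-EW_u)\,\mathbb C(\lambda_u)\big].
$$
This has norm at most $E|W_u-EW_u|\le V_{\lambda_u}(\delta)^{1/2}$. ∎

**Lemma 2.** *Let $\nu_t\le C\omega$ be intensities whose pair densities stay in a compact subset of $L^2$, and let $\beta>0$. Suppose that $\bar\nu_t=\bar\nu$ is a fixed step measure with $\bar\nu\ge\beta\mu$. Suppose also that the free part of $\nu_t$ dominates $\beta\mu$ outside a set $E_t$ with $t\mu(E_t)=O(1)$. Then $\mathbb C(t\nu_t)$ is tame. If (A3′) holds and $t\mu(E_t)\to0$, it is flat.*

*Proof.* **Step 1: A bounded number of extra rows.** We claim that, for intensities $\kappa_t\le C\omega$ with $t\|\kappa_t\|=O(1)$,
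$$
\mathbb C(t\beta\mu+t\kappa_t)\triangleleft\mathbb C(t\beta\mu).\tag{6}
$$
For $T\ge1$, delete from $t\kappa_t$ the rows with $\ell_S>Tt^{|S|-1}$ for some $|S|\ge2$. By (A2) and (A3), this removes mass at most $CT^{-1/(K-1)}$. For the remainder $\delta$, all the densities $d\delta_S/d(t\beta\mu)^S$ are at most $CT$. Thus $V_{t\beta\mu}(\delta)$ is bounded in $t$.

Lemma 1(i), Cauchy–Schwarz and then $T\to\infty$ give $\mathbb C(t\beta\mu)*(t\kappa_t)\triangleleft\mathbb C(t\beta\mu)$. By iteration, the same holds with $(t\kappa_t)^{*j}$ for each $j$. Summing the exponential series proves (6).

**Step 2: Averaging light rows.** Let $\kappa_t\le C\omega$ be measures on rows whose pair densities stay in a compact set. Split them into light and heavy parts $\kappa^l_t$ and $\kappa^h_t$. The quantity
$$
\limsup_t\sum_{|S|\ge2}t^{2-|S|}\Big\|\frac{d(\kappa^l_t-\mathsf R_\pi\kappa_t^l)_S}{dQ_S}\Big\|_{L^2(Q_S)}^2\tag{7}
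$$
can be made arbitrarily small by taking $\eta$ small and $\pi$ fine.

Indeed, $\mathsf R_\pi$ acts on these densities as a conditional expectation. By (3), the terms with $|S|\ge3$ contribute at most $C\sqrt\eta$. The pair densities of $\kappa_t^h$ tend to zero in $L^1$ and have a common $L^2$ majorant, so they tend to zero in $L^2$. Finally, conditional expectations along a generating sequence of partitions converge uniformly on compact subsets of $L^2$.

**Step 3: Dissolving rows.** For $\kappa_t$ as in Step 2, we claim that
$$
\mathbb C(t\beta\mu+t\kappa_t)\triangleleft\mathbb C(t\beta\mu+t\bar\kappa_t).\tag{8}
$$
We may split $\kappa_t$ into a fixed number of equal parts and dissolve them in turn. So assume $\bar\kappa_t\le\beta\mu/2$.

Put $\kappa'_t=\mathsf R_\pi\kappa^l_t$. The intensities
$$
\beta\mu+\kappa^l_t\qquad\text{and}\qquad(\beta\mu+\bar\kappa_t^l-\bar\kappa'_t)+\kappa'_t
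$$
have the same mean measure, and both have free part at least $\beta\mu/2$. By Lemma 1(ii), (5) and (7), replacing the first by the second changes the law on the left of (8) by an arbitrarily small amount. It suffices to prove contiguity after this replacement.

The laws $\mathbb C(t\beta\mu/2+t\kappa'_t)$ and $\mathbb C(t\beta\mu/2+t\bar\kappa'_t)$ are cellular, and their histograms have the same mean. The first histogram has fluctuations of order $\sqrt t$. Its free part makes its point probabilities $O(t^{-|\pi|/2})$. The second is a vector of independent Poisson variables with means of order $t$. By Stirling's formula, its point probabilities are at least $c_Tt^{-|\pi|/2}$ within distance $T\sqrt t$ of the mean, for some $c_T>0$. So the first law is contiguous to the second.

We may therefore dissolve $\kappa'_t$, which leaves $\mathbb C(t\beta\mu+t\bar\kappa^l_t+t\kappa^h_t)$. By (4), we can remove $t\kappa^h_t$ using (6) and add $t\bar\kappa^h_t$ using (1). This proves (8).

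**Step 4: Conclusion.** By (1), (8) and (6), in that order,
$$
\mathbb C(t\nu_t)\triangleleft\mathbb C(t\nu_t+t\beta\mu|_{E_t})\triangleleft\mathbb C(t\bar\nu+t\beta\mu|_{E_t})\triangleleft\mathbb C(t\bar\nu).
$$
The last law is cellular, which proves tameness.

Under the additional hypotheses, dissolve the heavy rows and the rows meeting $E_t$. By (1) and (4), this changes the law by $o(1)$. The new intensity $\tilde\nu_t$ has mean measure $\bar\nu$, and its free part dominates $\beta\mu$ everywhere. Both facts also hold for $\mathsf R_\pi\tilde\nu_t$ when $\bar\nu$ is $\pi$-cellular. The dissolved rows have pair densities tending to zero in $L^2$, so the estimate of Step 2 still applies. Lemma 1(ii) then makes $\limsup_t\|\mathbb C(t\tilde\nu_t)-\mathbb C(t\mathsf R_\pi\tilde\nu_t)\|$ arbitrarily small. This proves flatness. ∎

### 5.4 Nearly Independent Pieces of the Row Law

**Lemma 3.** *There are countably many boxes $A_b=A_{b,1}\times\dots\times A_{b,K}$ of positive $Q$-measure, and sets $H_b\subseteq A_b$, with the following properties. Write $P^{(b)}=Q(\cdot\mid H_b)$, and let $Q^{(b)}$ be the product of its marginals.*

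1. *$P(\bigcup_bH_b)=1$, and each $P^{(b)}$ is at most a multiple of $P$.*
2. *The section of $H_b$ at any point of a side $A_{b,k}$ has conditional probability above $1/2$ under $Q(\cdot\mid A_b)$. Also, $Q^{(b)}$ lies between two positive multiples of $Q(\cdot\mid A_b)$.*
3. *$\|\mathbb C(tP^{(b)})-\mathbb C(tQ^{(b)})\|\le1/2$ for all $t$.*

*Proof.* Fix a small $\varepsilon_0\in(0,1/2)$ depending only on $K$. Any set of positive $P$-measure has a subset $U$ of positive $Q$-measure on which $\ell$ is bounded away from zero. By martingale convergence, $U$ fills a fraction at least $1-(\varepsilon_0/K)^2$ of some box.

Remove from each side the points whose section has relative measure below $1-\varepsilon_0/K$. By Markov's inequality, each side loses a fraction at most $\varepsilon_0/K$. In the remaining box $A$, every section of $H=U\cap A$ has relative measure at least $1-\varepsilon_0$. Exhaustion gives a countable family satisfying 1. Relative to $Q(\cdot\mid A_b)$, the marginal densities $m_k$ of $P^{(b)}$ lie in $[1-\varepsilon_0,(1-\varepsilon_0)^{-1}]$. This gives 2.

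For 3, we use a simple form of the second-moment bound of Bai and Hsing. Let a pair $(Y,Z)$ have density $1+h$ relative to the product of its marginals, with $\chi^2=\|h\|_2^2<1$. Its broken sample of size $j$ has likelihood ratio
$$
1+\sum_{i=1}^j\binom ji^{-1}\sum_{|I|=|J|=i}h_i(Y_I,Z_J),
$$
where $h_i$ averages products of $h$ over the matchings of $I$ with $J$. The terms are orthogonal and $\|h_i\|_2^2\le(\chi^2)^i$. So the variance is at most $\chi^2/(1-\chi^2)$ for every $j$.

Apply this under $P^{(b)}$ to $Y=(X_1,\dots,X_{k-1})$ and $Z=X_k$. Let $p_k\le(1-\varepsilon_0)^{-1}$ be the density of the first $k$ coordinates, relative to $Q(\cdot\mid A_b)$. Then
$$
1+\chi^2=\int_{\{p_{k-1}>0\}}\frac{p_k^2}{p_{k-1}m_k}\le(1-\varepsilon_0)^{-2}.
$$
Detaching the coordinates $K,K-1,\dots,2$ in turn gives $\|(P^{(b)})^{*j}-(Q^{(b)})^{*j}\|\le1/2$ for all $j$, once $\varepsilon_0$ is small enough. Average over a Poisson number $j$. ∎

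### 5.5 Spreading the Background

The sides cover $\mathcal X$ up to a null set. By (A2), we can choose $m_0$ so that the union $G_0$ of the sides of the first $m_0$ boxes satisfies
$$
\sum_{k\ne l}E_Q\big[\ell_{\{k,l\}}^2;\ X_k\notin G_0,\ X_l\notin G_0\big]\le10^{-4}.\tag{9}
$$
Fix constants $B\ge1$ and $\eta\in(0,1]$, to be chosen below. We define increasing sets $G_j$ of points and $N_j$ of rows, starting from $N_0=\emptyset$.

Obtain $G_{j+1}$ by adding to $G_j$ each $x\in\mathcal X_k\setminus G_j$ for which
$$
P\big(\text{the row is }(2^j,\eta)\text{-light and its other points lie in }G_j\mid X_k=x\big)\ge\tfrac12.
$$
Obtain $N_{j+1}$ by adding to $N_j$ the $(2^j,\eta)$-light rows that have one point in $G_{j+1}\setminus G_j$ and all their other points in $G_j$. Put
$$
\rho_j=P|_{N_j}+B\mu|_{G_0}.
$$
By construction, $\bar\rho_j\ge\mu/2$ on $G_j$.

**Lemma 4.** *We have $\mu(G_j^c)=O(2^{-j})$, and $\mu(G_j^c)=o(2^{-j})$ under (A3′). For $B$ large and $\eta$ small,*
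$$
d_j:=\|\mathbb C(2^j\rho_j)-\mathbb C(2^j\bar\rho_j)\|\le\tfrac12\quad\text{for all }j.
$$

*Proof.* Let $h_j$ be the $P$-probability that a row is $(2^j,\eta)$-heavy. The definition of $G_{j+1}$, Cauchy–Schwarz and (9) give
$$
\tfrac12\mu(G_{j+1}^c)\le Kh_j+\sum_{k\ne l}P(X_k\notin G_j,\,X_l\notin G_j)\le Kh_j+10^{-2}\mu(G_j^c).
$$
The first assertion follows from this recursion and (4).

Put $t=2^j$. Let $w$ equal $B$ on $G_0$, $1/2$ on $G_{j+1}\setminus G_0$, and zero elsewhere. For any $\kappa\le P|_{N_{j+1}}$, equations (3), (5) and (9) give
$$
V_{tw\mu}(t\bar\kappa-t\kappa)\le4\cdot10^{-4}+\frac2B\sum_{|S|=2}\|\ell_S\|_2^2+C\sqrt\eta\le\frac1{400}.\tag{10}
$$
The last inequality fixes $B$ and $\eta$, independently of $j$.

First we add the new rows at scale $t$. Write $\mathbb A=\mathbb C(t\rho_{j+1})$, $\mathbb B=\mathbb C(t\bar\rho_{j+1})$ and $\kappa=P|_{N_{j+1}\setminus N_j}$. Then
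$$
\|\mathbb A-\mathbb B\|\le d_j+\|\mathbb C(t\bar\rho_j+t\kappa)-\mathbb C(t\bar\rho_j+t\bar\kappa)\|.
$$
After a fraction $u$ of $\kappa$ has been dissolved, the free part is at least $tw\mu$ on $G_j$ and at least $utw\mu$ on $G_{j+1}\setminus G_j$. Each row of $\kappa$ has only one point in the latter set, so the bound (10) is multiplied by at most $1/u$. Lemma 1(ii) yields
$$
\|\mathbb A-\mathbb B\|\le d_j+\int_0^1\frac{du}{20\sqrt u}=d_j+\frac1{10}.
$$

Next we double the scale, using
$$
\mathbb A^{*2}-\mathbb B^{*2}=(\mathbb A-\mathbb B)^{*2}+2\,\mathbb B*(\mathbb A-\mathbb B).
$$
In the last term, the factor $\mathbb B$ supplies a free part of at least $tw\mu$. Lemma 1(ii) and (10) give $\|\mathbb B*(\mathbb A-\mathbb B)\|\le1/20$. Therefore
$$
d_{j+1}\le\big(d_j+\tfrac1{10}\big)^2+\tfrac1{10}.
$$
Since $d_0=0$, induction gives $d_j\le1/2$. ∎

**Proposition 1.** *Let $\nu$ be a fixed intensity with $P/2+\beta\mu|_{G_0}\le\nu\le C\omega$ for some $\beta>0$, and suppose that $\bar\nu$ is a step measure. Then $\mathbb C(t\nu)$ is tame, and it is flat under (A3′).*

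*Proof.* With $c=\min(1/2,\beta/B)$, we have $c\rho_j\le\nu$ for all $j$. Fix an integer $r\ge1$. For large $t$, let $j=j(t)$ be the largest integer with $r2^j\le ct$. Then
$$
\mathbb C(t\nu)=\mathbb C(2^j\rho_j)^{*r}*\mathbb C(t\nu-r2^j\rho_j).
$$
By (2) and Lemma 4, this is within $2^{-r}$ of a fixed linear combination of the laws $\mathbb C(t\nu_{t,i})$, where
$$
\nu_{t,i}=\nu-\frac{i2^j}t(\rho_j-\bar\rho_j),\qquad1\le i\le r.
$$
Each $\nu_{t,i}$ has mean measure $\bar\nu\ge\mu/2$, and its free part dominates $c\mu/(4r)$ on $G_j$. The pair densities of $\rho_j$ converge in $L^2$, by dominated convergence. So those of $\nu_{t,i}$ stay in a compact set.

Lemma 2 applies with $E_t=G_{j(t)}^c$, whose measure is controlled by Lemma 4. Letting $r\to\infty$ completes the proof. ∎

### 5.6 Creating the Background

Let $\Gamma$ be the Abelian group generated by symbols $[A_{b,k}]$, subject to the relations
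$$
\sum_k[A_{b,k}]=0,\qquad[A_{b,k}]=[A_{b',k}]\ \text{ if }\ \mu(A_{b,k}\cap A_{b',k})>0.
$$
Setting $\varphi=[A_{b,k}]$ on $A_{b,k}$ defines $\varphi:\mathcal X\to\Gamma$ almost everywhere. For a multiset, let $\Phi$ be the sum of $\varphi$ over its points. Almost every row has $\Phi=0$, both under $P$ and under each $Q^{(b)}$. Let $\Gamma_0$ be the subgroup generated by the differences $[A_{b,k}]-[A_{b',k}]$.

**Lemma 5.** *Let $\psi$ be a measurable map from $\mathcal X$ to a countable Abelian group, with $\sum_k\psi(X_k)=0$ $P$-almost surely. Then $\psi$ is almost everywhere the composition of $\varphi$ with a homomorphism. Moreover, $\varphi$ takes finitely many values and $|\Gamma_0|=g<\infty$.*

*Proof.* For almost every $x\in A_{b,k}$, the sum of $\psi$ over the other coordinates equals $-\psi(x)$ on a set of probability above $1/2$ under $Q(\cdot\mid A_b)$. Any two such sets intersect. So $\psi$ is almost everywhere constant on each side, and these constants satisfy the defining relations. This proves the first assertion.

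For almost every $x\in G_{j+1}$, the value $\varphi(x)$ lies in the subgroup generated by the essential values of $\varphi$ on $G_j$. Since the $G_j$ exhaust $\mathcal X$ up to a null set, $\Gamma$ is finitely generated.

Suppose a difference $[A_{b,k}]-[A_{b',k}]$ had infinite order. Some homomorphism $\Gamma\to\mathbb R$ would be nonzero on it, and composing with $\varphi$ would contradict (A1). Hence $\Gamma_0$ lies in the finite torsion subgroup. On each $\mathcal X_k$, the values of $\varphi$ lie in one coset of $\Gamma_0$, so there are finitely many.

Subtracting a constant at each centre shows that $P$ carries $\Gamma_0$. By the first assertion, every group carried by $P$ is a quotient of $\Gamma_0$. ∎

Consider the map from the free Abelian group on the sides of the first $m_0$ boxes into $\Gamma$. Its kernel is finitely generated. We may therefore choose $m\ge m_0$ so that every element of this kernel follows from relations among the first $m$ boxes.

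Let $\pi_0$ be the partition generated by the sides of these $m$ boxes and by $\varphi$. We regard $\Phi$ as a homomorphism on $\mathbb Z^{\pi_0}$. For a product $\tau$ of $K$ cells, one from each centre, let $e_\tau$ be the histogram of a row in $\tau$. Let $\Lambda$ be the lattice spanned by the $e_\tau$ with $\tau$ inside one of the first $m$ boxes.

Two cells in the same side of one of these boxes are congruent modulo $\Lambda$. The relations among these boxes then hold modulo $\Lambda$. By the choice of $m$,
$$
z\in\mathbb Z^{\pi_0}\text{ supported on cells in }G_0,\quad\Phi(z)=0\quad\Longrightarrow\quad z\in\Lambda.\tag{11}
$$

**Proposition 2.** *The family $\mathbb C(tP)$ is tame, and it is flat under (A3′).*

*Proof.* Choose $\theta>0$ with $\theta\sum_{b\le m}P^{(b)}\le P/2$. We prove the assertion for every intensity
$$
\nu=P-\sum_{b\le m}\theta_b\big(P^{(b)}-Q^{(b)}\big),\qquad0\le\theta_b\le\theta.
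$$
All these intensities have mean measure $\mu$.

**Step 1: All $\theta_b$ are positive.** Write $\nu=\nu^0+\nu'$, where $\nu^0=c\sum_{b\le m}Q(\cdot\mid A_b)$ and $c>0$ is small enough that $\nu'\ge P/2$. Then $\bar\nu'$ is a step measure. The law $\mathbb C(t\nu^0)$ is $\pi_0$-cellular, with histogram
$$
Y=\sum_\tau Y_\tau e_\tau,
$$
where the $Y_\tau$ are independent Poisson variables with means proportional to $t$.

Fix a small $\beta>0$. Let $h$ have entries $\lfloor t\beta\mu(a)\rfloor$ on the cells $a\subseteq G_0$, and zero elsewhere. Let $h+D$ be the histogram of an independent Poisson process with intensity $t\beta\mu|_{G_0}$. Let $D'$ be a shortest integer vector supported on cells in $G_0$ with $\Phi(D')=\Phi(D)$, chosen as a function of $\Phi(D)$.

By (11), $D-D'\in\Lambda$. Using a fixed basis of $\Lambda$, write $D-D'=\sum_\tau z_\tau e_\tau$ with integers $|z_\tau|\le C|D|$, where $C$ does not depend on $\beta$. Shifting a Poisson variable of mean $v$ by one changes its law by at most $v^{-1/2}$ in norm. Conditioning on $D$, we obtain
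$$
\|\mathrm{Law}(Y+D-D')-\mathrm{Law}(Y)\|\le C\,E|D|/\sqrt t\le C\sqrt\beta+o(1).\tag{12}
$$
Now decompose
$$
Y+D-D'=(Y-2h)+(h+D)+(h-D').
$$
For small $\beta$, the first and third vectors are nonnegative with probability tending to one.

Let $\mathbb J_t$ be the $\pi_0$-cellular law with histogram $(Y-2h)_+$. Combine its points with the Poisson process and with the rows from $\mathbb C(t\nu')$. With probability tending to one, the resulting multiset has $\Phi$-value $\Phi(D)-\Phi(h)$. Its $\pi_0$-histogram therefore determines $D'$. Let $\mathsf F_t$ be the kernel that computes $D'$ in this way and adds fresh points, drawn from $\mu$ within cells, with histogram $(h-D')_+$. By (12),
$$
\limsup_t\Big\|\mathbb C(t\nu)-\mathsf F_t\big[\mathbb J_t*\mathbb C(t\nu'+t\beta\mu|_{G_0})\big]\Big\|\le C\sqrt\beta.
$$
Proposition 1 applies to $\nu'+\beta\mu|_{G_0}$. Both $\mathsf F_t$ and convolution with $\mathbb J_t$ are Markov kernels that preserve $\pi$-cellular measures whenever $\pi$ refines $\pi_0$. They therefore preserve tameness and flatness. Letting $\beta\to0$ finishes this step.

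**Step 2: The general case.** We use induction on the number of vanishing $\theta_b$. If $\theta_b=0$, apply (2) to the factor $\mathbb C(t\theta P^{(b)})$ of $\mathbb C(t\nu)$, with
$$
\mathbb A=\mathbb C(t\theta P^{(b)}/r),\qquad\mathbb B=\mathbb C(t\theta Q^{(b)}/r).
$$
By Lemma 3, $\mathbb C(t\nu)$ is within $2^{-r}$ of a linear combination of laws of the same form with $\theta_b=i\theta/r>0$. The induction hypothesis applies to each of them. Let $r\to\infty$. ∎

### 5.7 Completion of the Proofs of Theorems 1 and 2

**Step 1: A fixed sample size.** Let $N$ be Poisson with mean $t=n/2$. Then $\mathbb C(tP)=E\,\mathbb P_N$, and the histogram determines $N$. By Stirling's formula, the laws of $N$ and $n-N$ are at distance $o(1)$.

Fix $\varepsilon>0$, and split the cellular measures given by Proposition 2 according to the sample size. For large $n$, we obtain nonnegative $\pi$-cellular measures $M_j$, depending on $n$, with
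$$
E\|(\mathbb P_N-M_N)_+\|\le\varepsilon,\qquad E\|M_N\|\le T,
$$
where $\pi$ and $T$ do not depend on $n$. By Markov's inequality, the set of $j$ satisfying both $\|(\mathbb P_j-M_j)_+\|\le5\varepsilon$ and $\|M_j\|\le5T$ has probability at least $3/5$. For large $n$, it therefore contains both $j$ and $n-j$ for some $j$. Since $\mathbb P_n=\mathbb P_j*\mathbb P_{n-j}$,
$$
\|(\mathbb P_n-M_j*M_{n-j})_+\|\le10\varepsilon.
$$
Thus $(\mathbb P_n)$ is tame.

Next put $a_j=\|\mathbb P_j-\mathsf R_\pi\mathbb P_j\|$. We have $a_n\le a_j+a_{n-j}$. Averaging over $j=N$ gives
$$
a_n\le2\|\mathbb C(tP)-\mathsf R_\pi\mathbb C(tP)\|+o(1).
$$
So $(\mathbb P_n)$ is flat under (A3′).

**Step 2: Histograms.** Let $\pi$ refine $\pi_0$. Under either hypothesis, the histogram is a random walk whose steps are vectors $e_\tau$. Under $Q$, differences of steps generate the lattice $\Lambda_Q$ of integer vectors with total zero at each centre.

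The steps of positive $P$-probability span a lattice $\Lambda_P\subseteq\ker\Phi$. Apply Lemma 5 to the map that sends a point to the class of its cell in $\mathbb Z^\pi/\Lambda_P$. This gives $\Lambda_P=\ker\Phi$. Hence, under $P$, differences of steps generate $\Lambda_Q\cap\ker\Phi$, which has index $|\Gamma_0|=g$ in $\Lambda_Q$.

We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22). For finitely supported steps, it states that point probabilities on the reachable coset are asymptotic to the matching Gaussian density times the covolume of the difference lattice, uniformly within $O(\sqrt n)$ of the mean.

Let $\mathcal H_\pi\subseteq\mathcal H$ consist of the functions that are constant on cells. Let $Z_n\in\mathcal H_\pi$ be the standardised histogram, defined by $\langle Z_n,f\rangle=n^{-1/2}\sum_{i,k}f_k(X_{i,k})$. Let $L^\pi$ be the density, relative to the standard Gaussian law on $\mathcal H_\pi$, of the centred Gaussian law whose covariance is the compression of $I+R$. Uniformly for bounded $Z_n$,
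$$
L_n^\pi=g\,\mathbf 1\{\Phi=0\}\,L^\pi(Z_n)+o(1).\tag{13}
$$
Summing the local approximation over cosets shows that, under $\mathbb Q_n$, the pair $(Z_n,\mathbf 1\{\Phi=0\})$ converges to $(Z,\zeta)$, with $Z$ standard Gaussian and independent of $\zeta$. The limit $g\zeta L^\pi(Z)$ has mean one. Hence $(L_n^\pi)$ is uniformly integrable.

**Step 3: Contiguity.** Fix $\varepsilon>0$. Take $\pi$ and cellular measures $M'_n$ from the tameness of $(\mathbb P_n)$, with $\pi$ refining $\pi_0$. Let $p_n$, $q_n$ and $m_n$ be the histogram masses of $\mathbb P_n$, $\mathbb Q_n$ and $M'_n$. Define
$$
U_n=\{m_n\le Tp_n,\ \ p_n\le Tq_n\}.
$$
Markov's inequality gives $\mathbb P_n(U_n^c)\le\|M_n'\|/T+\mathbb P_n(L_n^\pi>T)$. By Step 2, this is at most $\varepsilon$ for $T$ large. On $U_n$ we have $M'_n\le T^2\mathbb Q_n$, because both measures are cellular. For any events $E_n$, therefore,
$$
\mathbb P_n(E_n)\le2\varepsilon+T^2\mathbb Q_n(E_n)+o(1).
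$$
This proves $3\Rightarrow1$ and completes the proof of Theorem 1.

**Step 4: The limit.** Assume (A3′). Since $\|\mathbb P_n-\mathsf R_\pi\mathbb P_n\|=E_{\mathbb Q_n}|L_n-L_n^\pi|$, flatness is exactly part 1 of Theorem 2.

We have $r_j>-1$ and $\sum_jr_j^2<\infty$. By Kakutani's theorem, $L_\infty$ is the likelihood ratio of the Gaussian process on $\mathcal H$ with covariance $I+R$, relative to the standard one. Its conditional expectation given the coordinates in $\mathcal H_\pi$ is $L^\pi(Z)$. Along an increasing generating sequence of partitions, $L^\pi(Z)\to L_\infty$ in $L^1$ by martingale convergence.

Combining this with part 1 and (13) gives $L_n\Rightarrow g\zeta L_\infty$. The formula for the distance follows from $\mathrm{TV}(\mathbb P_n,\mathbb Q_n)=1-E_{\mathbb Q_n}\min(1,L_n)$. This proves part 2.

Finally, the two laws in part 3 have the same $Q$ and the same $R$. Since $g=1$, the indicator in (13) equals one for both. On a common fine partition, their histogram likelihood ratios therefore differ by $o(1)$ in probability, and hence in $L^1(\mathbb Q_n)$ by uniform integrability. Applying part 1 to both laws gives $\mathrm{TV}(\mathbb P_n,\mathbb P'_n)\to0$. ∎
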